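# Errorless Average-Case Hardness of Candidate Control in Large Bucklin and Fallback Elections, Assuming LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** All 14 standard types of candidate control are NP-hard in fallback voting, but this says nothing about typical elections. Under the learning-with-errors (LWE) assumption, we show that the hardness persists in standard models of random elections. We consider $m$ candidates and polynomially many, but at least $m^9$, voters. Either all voters approve of all candidates (Bucklin voting), or each approves of at least two thirds, but not all, of them.

Every efficient algorithm that may give up but never errs must give up on almost all such elections. For the budgets and distinguished candidates that we specify, this holds for all 14 types in the Mallows model with dispersion $\exp(-m^{-3/2})$, for 13 types with dispersion $\exp(-\theta/m)$ and any constant $\theta>0$, and for the six adding and deleting types under impartial culture.

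The proof hides a control action in the votes. We construct elections that no efficient test can tell from impartial culture and in which the holder of secret keys can elect almost any candidate by deleting at most $m^{\varepsilon}$ others. An efficient chair without the keys almost never unseats the winner, even with $m^{2/3-\varepsilon}$ deletions. Plurality voting has the same 14 worst-case resistances, yet its six adding and deleting problems are almost always easy under impartial culture for budgets up to $m^{1/3}$.

## 1 Introduction

Elections are used to reach collective decisions among people and among software agents. Their outcome depends on who is on the ballot, and the organizer of an election, called the chair, can exploit this by adding, deleting, or partitioning candidates. Bartholdi, Tovey, and Trick [BTT92] proposed computational hardness as a defense against such *control*. Hemaspaandra, Hemaspaandra, and Rothe [HHR07] extended the approach from electing a given candidate to preventing a given candidate's victory.

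Fallback voting, due to Brams and Sanver [BS09], is one of the successes of this program. Erdélyi, Piras, and Rothe [EPR10] proved it resistant to all 14 types of candidate control, meaning that the decision problems are NP-hard. Erdélyi et al. [EFRS15] raised its total to 20 of the 22 standard types. They also obtained the 14 candidate resistances for Bucklin voting and proved parameterized lower bounds. Menton [Men13] reached the same total for normalized range voting.

These are worst-case results, and there are reasons to doubt that they say much about typical elections. NP-hard manipulation problems are often easy on random inputs [PR07, MR15]. Rothe and Schend [RS12] found experimentally that control of random Bucklin, fallback, and plurality elections can often be solved in practice. Does any of the resistance of fallback voting survive when the votes are drawn from a standard statistical model?

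We show that, in the errorless sense of average-case complexity [BT06], each of its 14 candidate resistances survives in some such model. We assume LWE, polynomially many but at least $m^9$ voters for $m$ candidates, and the long ballots described in Section 2.3. Six types are then hard under impartial culture, 13 in Mallows models in which voters agree substantially, and all 14 in a Mallows model with weaker agreement. On these distributions, every correct algorithm needs superpolynomial time on a $1-o(1)$ fraction of the instances. By known reductions to LWE, this can be based on the *worst-case* quantum hardness of lattice problems.

The meaning of the result needs care. On our random instances control is almost always impossible, so guessing "no" is almost always right. The hard task is to establish that answer. The reason is that there is a second distribution, indistinguishable from the first, on which control is almost always possible. On that distribution every efficient chair almost always fails to find a successful action. Resistance thus obstructs both a chair who looks for an attack and an auditor who wants to rule one out.

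The result also separates two systems that NP-hardness does not. Plurality voting resists all 14 types in the worst case [BTT92, HHR07]. We show that its adding and deleting problems are almost always easy under impartial culture for budgets up to $m^{1/3}$.

We know of no published average-case lower bound for candidate control in a natural voting system. Xia and Zheng [XZ21] prove smoothed hardness of computing Kemeny and Slater rankings, in a model where an adversary chooses each voter's distribution. Hemaspaandra, Hemaspaandra, and Menton [HHM20] separate search from decision for attacks on artificial systems, assuming that factoring is hard. We borrow three ideas from outside social choice:

- Undetectable planting implies hardness of certification; see, e.g., [BKW20].
- Undetectable backdoors were introduced for machine learning in [GKVZ22].
- A hidden periodic signal can bias a threshold function. This underlies the lattice-based hardness of learning halfspaces [DKR23, Tie23], which builds on [BRST21].

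In our construction, the threshold is the level at which a fallback election is decided, and deleting candidates computes the hidden linear form.

Section 2 defines the control problems, the random models, and the assumption. Section 3 states and proves the results, and Section 4 gives conclusions and open questions.

## 2 Preliminaries

### 2.1 Elections and Electoral Control

An election $(C,V)$ consists of a candidate set $C$ and a list $V$ of $n$ votes. For $S\subseteq C$, we write $(S,V)$ for the election obtained by striking the candidates outside $S$ from all votes.

In *constructive* control the chair wants a distinguished candidate to be the unique winner. In *destructive* control the chair wants to prevent this. Each goal can be pursued by seven kinds of action, which gives the 14 types of candidate control of [EPR10].

- **Adding candidates** (two kinds). The candidates are divided into qualified candidates and spoilers. The chair adds at most $b$ spoilers (limited version) or any number of them (unlimited version).
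- **Deleting candidates** (one kind). The chair deletes at most $b$ candidates other than the distinguished one.
- **Partition and run-off partition** (four kinds). The chair splits $C$ into $C_1$ and $C_2$. In a final round, the winners of $(C_1,V)$ meet all of $C_2$ (partition) or the winners of $(C_2,V)$ (run-off partition). Tied first-round winners all advance in model TP, and none of them advances in model TE.

### 2.2 Fallback Voting

A fallback vote is a ranked list of the candidates that the voter approves of. The *level $h$ score* of a candidate is the number of lists that contain this candidate among their first $h$ entries.

**Definition 2.1** ([BS09]). Suppose some level has a score greater than $n/2$. Then the *fallback voting (FV) winners* are the candidates with the highest score on the first such level. If there is no such level, they are the candidates with the most approvals.

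*Bucklin voting* is the case in which everyone approves of all candidates. In *plurality voting*, the votes are complete rankings and the candidates with the most first places win.

### 2.3 Random Elections and Average-Case Hardness

Fix constants $0<\varepsilon<1/3$ and $\theta_0\ge1$, and put $K=e^{2\theta_0}$. Let $C=\{c_1,\dots,c_m\}$. Asymptotic statements refer to $m\to\infty$, and $m$ is assumed to be sufficiently large.

For a ranking $v$ of $C$, let $\operatorname{inv}(v)$ count the pairs $i<j$ with $c_j$ above $c_i$. The *Mallows model* [Mal57] with parameter $\theta=\theta(m)\in[0,\theta_0]$ gives $v$ probability proportional to $\varphi^{\operatorname{inv}(v)}$, where the dispersion is $\varphi=e^{-\theta/m}$. The case $\theta=0$ is *impartial culture*. Constant $\theta>0$ keeps the degree of agreement among voters stable as $m$ grows; see [BFK23] for the need to rescale $\varphi$.

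A random voter draws such a ranking and approves of its first $L$ candidates, where $L$ is independent of the ranking. We allow any distribution of $L$ such that either $L=m$ always, or $2m/3\le L<m$ always. Let $\mu$ be the resulting distribution. A *random election* consists of $n$ independent votes from $\mu$, where $n=n(m)$ is polynomially bounded and $n\ge m^9$.

An *efficient* algorithm is a family of randomized polynomial-size circuits. We ignore the exponentially small errors caused by rounding real probabilities. A quantity is *negligible* if it is eventually smaller than every inverse polynomial. Two distributions are *indistinguishable* if the probabilities with which any efficient test accepts them differ negligibly. An *errorless* algorithm outputs "yes," "no," or "?", and its "yes" and "no" answers are always correct.

**Assumption 2.2 (LWE).** There are a polynomially bounded modulus $q=q(N)\ge N$ and distributions $\chi=\chi_N$ on $\mathbb Z_q$ with
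$$\mathbb E_{e\sim\chi}\cos(2\pi e/q)\ge 1/2$$
such that the following holds. For a uniform secret $s\in\{0,1\}^N$, any polynomial number of independent samples
$$(a,\ \langle a,s\rangle+e),\qquad a\text{ uniform in }\mathbb Z_q^N,\quad e\sim\chi,$$
are indistinguishable from uniform samples of $\mathbb Z_q^N\times\mathbb Z_q$.

This is decisional LWE with binary secrets. The noise condition holds for every integer noise with $\mathbb E e^2\le q^2/100$. The assumption follows from ordinary LWE with polynomial modulus and suitably small inverse-polynomial noise rate [BLP+13, Mic18]. That in turn follows from the worst-case hardness, for quantum circuits, of approximating the shortest vector problem within polynomial factors [Reg09]. Our proofs use only the assumption as stated.

## 3 Results

### 3.1 Overview

We turn an election into control instances as follows. The budget is an integer $b=b(m)$, and the spoilers in the adding problems are the last $b$ candidates $c_{m-b+1},\dots,c_m$. The distinguished candidate of the constructive problems is $p=c_r$, where $r=r(m)$. That of the destructive problems is the winner when the chair does nothing (the one of least index in case of a tie). We consider two scenarios.

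- **Scenario I (impartial culture).** Here $\theta=0$, $r=2$, and $m^{\varepsilon}\le b\le m^{2/3-\varepsilon}$. The *covered types* are the six types of adding and deleting candidates.
- **Scenario M (Mallows).** Here $m^{-1/2}\le\theta\le\theta_0$, $2\le r\le2\theta_0/\theta$, and $m^{\varepsilon}\le b\le m/2$. All 14 types are covered, except that constructive control by deleting candidates is covered only if $b\le r-2$.

For example, $\theta=m^{-1/2}$, $r=\lceil\sqrt m\rceil$, and $b=\lceil m^\varepsilon\rceil$ covers all 14 types at once. Constant $\theta>0$ with $r=2$ covers 13.

**Theorem 3.1.** *Assume LWE. In Scenario I and in Scenario M there is an efficiently samplable distribution of* planted elections*, indistinguishable from random elections, such that the following hold in fallback voting for every covered type.*

1. *With probability $1-o(1)$, a random election gives a no-instance.*
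2. *With probability $1-o(1)$, a planted election gives a yes-instance.*
3. *On random elections, every efficient errorless algorithm outputs "?" with probability $1-o(1)$.*
4. *On planted elections, every efficient chair finds a successful action with probability $o(1)$.*

Stopping a correct algorithm after polynomially many steps gives an errorless one. So part 3 shows that every correct algorithm exceeds any given polynomial time bound on almost all random elections.

Under impartial culture, a single election can hide an action for nearly every candidate.

**Theorem 3.2.** *Assume LWE and let $\theta=0$. One can efficiently sample an election $(C,V)$, together with sets $D_x$ of size at most $m^\varepsilon$ for all but at most $m^\varepsilon$ candidates $x$, such that the following hold.*

1. *The election is indistinguishable from a random election.*
2. *With probability $1-o(1)$, each such $x$ is the unique FV winner of $(C-D_x,V)$.*
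3. *Given only $(C,V)$, every efficient chair succeeds with probability $o(1)$ in destructive control of the winner by deleting at most $m^{2/3-\varepsilon}$ candidates.*

**Theorem 3.3.** *For plurality voting in Scenario I with $b\le m^{1/3}$, each covered type has a polynomial-time errorless algorithm that outputs "?" with probability $o(1)$.*

Theorem 3.3 needs no hardness assumption. Table 1 summarizes the results.

| Control by | FV, $\theta=0$ | FV, $\theta=m^{-1/2}$ | FV, constant $\theta>0$ | Plurality, $\theta=0$ |
|---|---|---|---|---|
| Adding candidates (limited, unlimited) | H / H | H / H | H / H | E / E |
| Deleting candidates | H / H | H / H | – / H | E / E |
| Partition (TE, TP) | – / – | H / H | H / H | – / – |
| Run-off partition (TE, TP) | – / – | H / H | H / H | – / – |

**Table 1.** Constructive / destructive control in the random elections of Section 2.3, with $b=\lceil m^\varepsilon\rceil$ and $r$ as above. H means hard for errorless algorithms on almost all elections, assuming LWE. E means easy on almost all elections. A dash means no claim.

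### 3.2 Random Elections

Nothing in this section uses LWE. We start with two properties of a Mallows ranking.

**Lemma 3.4.** *Let $x\in S\subseteq C$. Conditioned on any ranking of $S-\{x\}$, candidate $x$ takes each position within $S$ with probability between $1/(K|S|)$ and $K/|S|$.*

**Proof.** Fix two positions for $x$ within $S$. Match the corresponding rankings of $C$ bijectively by keeping each candidate outside $S$ in its place and rearranging $S$ within the remaining places.

At most $|S|-1$ pairs inside $S$ change order. For $z\notin S$, the set of members of $S$ above $z$ changes at most by exchanging $x$ with one other member. So at most two pairs involving $z$ change order. In total, $\operatorname{inv}$ changes by at most $2m$. Hence the probabilities of the two positions differ by a factor of at most $\varphi^{-2m}\le K$. ∎

Suppose $i<j$ and $c_i$ is ranked above $c_j$. Exchanging these two candidates raises $\operatorname{inv}$ by
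$$1+2\,\bigl|\{u: i<u<j,\ c_u\text{ is ranked between them}\}\bigr|. \tag{1}$$

**Lemma 3.5.** *Fix $L$, a set $S$, and a level $1\le h\le|S|$. Let $E_x$ be the event that $x$ is approved and is among the first $h$ members of $S$. If $x=c_i$ and $z=c_j$ lie in $S$ and $i<j$, then*
$$0\le\Pr[E_x]-\Pr[E_z]\le 2(j-i)\theta/m.$$
*If $h<|S|$ or $L<m$, the difference is at least $(1-\varphi)/(K^2m^2)$.*

**Proof.** Exchanging $x$ and $z$ is a bijection from $E_x-E_z$ to $E_z-E_x$, and $x$ is above $z$ throughout $E_x-E_z$. By (1), the exchange multiplies probabilities by a factor between $\varphi^{2(j-i)}$ and $\varphi$. The difference therefore lies between $(1-\varphi)\Pr[E_x-E_z]$ and $1-\varphi^{2(j-i)}\le2(j-i)\theta/m$.

If $h<|S|$ or $L<m$, then $E_x-E_z$ contains every ranking of $C$ with $x$ first and $z$ last. Lemma 3.4, applied to $C-\{z\}$ and then to $C$, gives these rankings probability at least $1/(Km)^2$. ∎

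**Lemma 3.6.** *If $\theta\ge m^{-1/2}$, then with probability $1-o(1)$ a random election has the following property. For every nonempty $S\subseteq C$, the member of $S$ with least index is the unique FV winner of $(S,V)$.*

**Proof.** The lower bound in Lemma 3.5 is $\Omega(m^{-7/2})$. By Hoeffding's inequality, the corresponding score difference is positive except with probability $\exp(-\Omega(nm^{-7}))=\exp(-\Omega(m^2))$. Take a union bound over at most $m^32^m$ choices of $S$, $x$, $z$, and $h$. The least-indexed member of each $S$ then has the strictly highest score on every level $h<|S|$. If $L<m$, this also holds on level $|S|$, where the score is the number of approvals.

This proves the claim when $L<m$. If $L=m$ and $|S|\ge2$, the average score on level $|S|-1$ is at least $n/2$. The strict leader thus has a majority there, and the election is decided before level $|S|$. The case $|S|=1$ is trivial. ∎

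Under impartial culture, the leads come from random fluctuations.

**Lemma 3.7.** *Let $\theta=0$, let $0<\eta<1/3$ be constant, and let $1\le h<m$. Let $X_x$ count the rankings with $x$ among the first $h$ candidates, and put*
$$\tau^2=\frac{h(m-h)}{m(m-1)},\qquad g=m^{-\eta}\tau\sqrt n.$$
*With probability $1-o(1)$:*

1. *some $c$ satisfies $X_c\ge X_x+g$ for all $x\ne c$, and*
2. *more than $m^{2/3}$ candidates $x$ satisfy $X_x\ge X_p+g$.*

**Proof.** Put $u=m^{-\eta}$. Take the indicator vector of a voter's first $h$ candidates, subtract its mean, and divide by $\tau$. The result lies in the hyperplane of vectors with coordinate sum zero. It has identity covariance there, and its length is $\sqrt{m-1}$.

The event in part 1 is a disjoint union of $m$ convex events, each depending only on differences of coordinates. By Theorem A.1, its probability is within $O(m^{11/4}/\sqrt n)=o(1)$ of the probability that the largest of $m$ independent standard normal variables exceeds all the others by $u$. Write $f$ and $\Phi$ for the normal density and distribution function, and let $z_0=2\sqrt{\ln m}$. The latter probability is
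$$m\int f(z+u)\Phi(z)^{m-1}\,dz\ \ge\ e^{-uz_0-u^2/2}\,\Phi(z_0)^m=1-o(1),$$
where we restricted the integral to $z\le z_0$.

For part 2, the one-dimensional case of Theorem A.1 gives, for $x\ne p$,
$$\Pr[|X_x-X_p|<g]=O\bigl(u+1/(\tau\sqrt n)\bigr)=O(u).$$
By Markov's inequality, with probability $1-o(1)$ at most $m\sqrt u/2$ candidates $x\ne p$ are this close to $p$. By symmetry, with probability at least $1-\sqrt u-1/m$ at least $m\sqrt u$ candidates $x\ne p$ have $X_x\ge X_p$. Finally, $m\sqrt u/2>m^{2/3}$. ∎

**Lemma 3.8.** *Let $\theta=0$, and call $S$* large *if $|C-S|\le J:=m^{2/3-\varepsilon}$. With probability $1-o(1)$, some candidate $c$ is the unique FV winner of $(S,V)$ for every large $S$ containing $c$, and $p$ is not a winner for any large $S$.*

**Proof.** Put $h_S=\lceil|S|/2\rceil$. For large $S$, the first $h_S$ members of $S$ in any ranking are approved, since $h_S+J\le2m/3$. On level $h_S-1$, every expected score is at most $n(1/2-1/(2m))$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ nobody has a majority on that level in any large $S$. On level $h_S$ the average score is at least $n/2$. So unless all scores on that level are equal, the winners are its top scorers.

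Let $I_S(x)$ indicate that a given voter ranks $x$ among the first $h_S$ members of $S$. We claim that
$$\Pr[I_S(x)\ne I_C(x)]=O(\sqrt J/m). \tag{2}$$
Let $j=|C-S|$. Condition on the number $i$ of candidates above $x$, which is uniform, and put $u=i-(m-1)/2$. The number $H$ of deleted candidates above $x$ is hypergeometric, with mean $j/2+ju/(m-1)$ and variance at most $j/4$. We have $I_C(x)=1$ exactly if $u<1/2$, and $I_S(x)=1$ exactly if
$$u\Bigl(1-\frac j{m-1}\Bigr)-(H-\mathbb EH)<\frac12.$$
For $|u|\ge2$, disagreement thus requires $|H-\mathbb EH|\ge|u|/4$. By Chebyshev's inequality this has probability at most $4J/u^2$. Averaging $\min(1,4J/u^2)$ over $i$ proves (2).

For $x,z\in S$, the variable $I_S(x)-I_S(z)-I_C(x)+I_C(z)$ has mean zero, absolute value at most $2$, and variance $O(\sqrt J/m)$. Take $g$ from Lemma 3.7 with $h=h_C$ and $\eta=\varepsilon/2$. Then $g\ge m^{-\varepsilon/2}\sqrt n/2$. By Bernstein's inequality, the sum of this variable over all voters has absolute value less than $g$, except with probability
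$$2\exp\bigl(-\Omega(m^{1-\varepsilon}/\sqrt J)\bigr)=\exp\bigl(-\Omega(m^{2/3-\varepsilon/2})\bigr).$$
There are at most $m^{J+3}$ choices of $(S,x,z)$. Hence, with probability $1-o(1)$, every lead of at least $g$ on level $h_C$ of $(C,V)$ remains a strict lead on level $h_S$ of every large $S$ containing both candidates.

The candidate $c$ of Lemma 3.7(1) therefore wins uniquely whenever present. By Lemma 3.7(2), every large $S$ containing $p$ also contains a candidate who is strictly ahead of $p$. ∎

### 3.3 Hiding a Control Action

Deleting a set $D$ moves $p$ forward in each vote by the number of members of $D$ above $p$. We will arrange for this number to be an LWE inner product modulo $q$. We then add a sine wave to the distribution of $p$'s position, using the noisy inner product as its phase. To an observer the phases look random, so the waves cancel. Deleting $D$ brings them into line.

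**Construction 3.9.** Let $N=\lfloor m^\delta\rfloor$ and $q=q(N)$, where the constant $\delta>0$ is so small that
$$k:=2N^2q^2\le m^\varepsilon.$$
The *pool* $A$ consists of the last $k$ candidates. Divide it into pairs with consecutive indices, and divide the pairs into $N$ *blocks* of $B=Nq^2$ pairs each. Let $A_i$ contain the lower-indexed member of each pair in block $i$. A *key* $s\in\{0,1\}^N$ defines the set
$$D(s)=\bigcup_{i:\,s_i=1}A_i.$$

In this section $p$ may be any candidate outside $A$. Write a ranking of $C$ as $(\sigma,t)$, where $\sigma$ ranks $C-\{p\}$ and $t$ is the number of candidates above $p$. Let $\mu'$ be the distribution of $\sigma$ in the Mallows model, and let $\kappa(t\mid\sigma)$ be the conditional distribution of $t$. By Lemma 3.4, $\kappa(t\mid\sigma)\ge1/(Km)$.

Fix a level $\ell$ that is *admissible*, meaning $m/(4K)\le\ell\le3m/5$. A pair is *split* if exactly one of its members is among the first $\ell$ candidates of $\sigma$. With $\beta=1/(40K^3)$, call $\sigma$ *good* if

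1. no member of $A$ is in positions $\ell+1,\dots,\ell+k$ of $\sigma$, and
2. every block has at least $\beta B$ split pairs.

For good $\sigma$, $y\in\mathbb Z_q$, and $0\le j<k$, put
$$\kappa_y(\ell+j\mid\sigma)=\kappa(\ell+j\mid\sigma)+\frac1{Km}\sin\frac{2\pi(y-j-\frac12)}q. \tag{3}$$
In all other cases put $\kappa_y=\kappa$. These numbers are nonnegative. They sum to $1$ because $q$ divides $k$.

Let $a_i(\sigma)\in\mathbb Z_q$ be the number of members of $A_i$ among the first $\ell$ candidates of $\sigma$, taken modulo $q$. A vote from the distribution $\nu_{p,s,\ell}$ is generated as follows.

1. Draw $\sigma\sim\mu'$ and $e\sim\chi$ independently.
2. Put $y=\langle a(\sigma),s\rangle+e$ and draw $t\sim\kappa_y(\cdot\mid\sigma)$.
3. Draw $L$ as in $\mu$, and approve of the first $L$ candidates of $(\sigma,t)$.

The *skeleton* of $\sigma$ records the position of each candidate outside $A$ and the unordered set of positions of each pair. It determines whether $\sigma$ is good.

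**Lemma 3.10.** *A ranking $\sigma\sim\mu'$ is good with probability $1-o(1)$. Conditioned on a good skeleton, the orders within the pairs are independent, and $a(\sigma)$ is within negligible statistical distance of uniform on $\mathbb Z_q^N$. The bounds are uniform in $p$ and $\ell$.*

**Proof.** By Lemma 3.4, the first condition of goodness fails with probability at most $k^2K/(m-1)=o(1)$.

For the second condition, let $C_0=C-(A\cup\{p\})$. Call a pair $(x,x')$ *separated* if fewer than $\ell-k$ members of $C_0$ are above $x$ and at least $\ell$ members of $C_0$ are above $x'$. A separated pair is split.

Condition on the ranking of $C-\{p,x,x'\}$. This determines which of the other pairs are separated. Now insert $x$ and then $x'$. The pair is separated if $x$ takes one of the first $\ell-k$ slots and $x'$ takes one of the last $\lfloor m/3\rfloor$. By Lemma 3.4, this has conditional probability at least
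$$\frac{\ell-k}{Km}\cdot\frac{\lfloor m/3\rfloor}{Km}\ge2\beta.$$
So the number of separated pairs in a block stochastically dominates a binomial variable with parameters $B$ and $2\beta$. The second condition therefore fails with probability at most $Ne^{-\Omega(B)}$.

The members of a pair have consecutive indices. By (1), exchanging them changes $\operatorname{inv}$ by exactly one, wherever $p$ is inserted. Given the skeleton, the pairs are thus ordered independently, each with its lower-indexed member first with probability $\rho=1/(1+\varphi)\in[1/2,2/3]$.

It follows that the $a_i(\sigma)$ are conditionally independent. Each is a constant plus a binomial variable with parameters $w\ge\beta B$ and $\rho$. For $j\not\equiv0\pmod q$, its $j$th Fourier coefficient has absolute value
$$\bigl(1-4\rho(1-\rho)\sin^2(\pi j/q)\bigr)^{w/2}\le(1-2/q^2)^{w/2}\le e^{-\beta N}.$$
By Fourier inversion, each residue has probability within $e^{-\beta N}$ of $1/q$. The distance of $a(\sigma)$ from uniform is at most $Nqe^{-\beta N}$, which is negligible. ∎

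The next lemma describes what happens when $D(s)$ is deleted.

**Lemma 3.11.** *Let $s\ne0$, let $\ell$ be admissible, and let $S=C-D(s)$. Let $F_x$ and $F'_x$ be the probabilities under $\mu$ and $\nu_{p,s,\ell}$, respectively, that $x$ is among the first $\ell$ members of $S$. Then:*

1. *$F'_p-F_p\ge q/(13Km)$.*
2. *$|F'_x-F_x|\le2k/m^2$ for every $x\in S-\{p\}$.*
3. *The vote restricted to $A\cup\{p\}$ has the same distribution under $\nu_{p,s,\ell}$ as under $\mu$.*

**Proof.** For part 1, fix a good $\sigma$ and the noise $e$. Let $Z\le k/2$ be the number of members of $D(s)$ among the first $\ell$ candidates of $\sigma$. Then $y\equiv Z+e\pmod q$.

If $t=\ell+j$ with $0\le j<k$, the first condition of goodness shows that exactly $\ell+j-Z$ members of $S$ are above $p$. So $p$ is among the first $\ell$ members of $S$ exactly if $j<Z$. The relevant terms of (3) telescope:
$$\sum_{j=0}^{Z-1}\sin\frac{2\pi(Z+e-j-\frac12)}q=\frac{\cos(2\pi e/q)-\cos(2\pi y/q)}{2\sin(\pi/q)}.$$
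Now average over $e$ and over good $\sigma$. The first cosine has mean at least $1/2$, since $e$ is independent of $\sigma$. The second has negligible mean, since $s\neq0$ and Lemma 3.10 make $y$ almost uniform. As $\sigma$ is good with probability $1-o(1)$,
$$F'_p-F_p\ge\frac1{Km}\cdot\frac q{2\pi}\Bigl(\frac12-o(1)\Bigr)\ge\frac q{13Km}.$$

For part 2, the position of $p$ matters only if $x$ is exactly the $\ell$th member of $S-\{p\}$ in $\sigma$. By Lemma 3.4, this has probability at most $2K/m$. Given $\sigma$, formula (3) changes the probability of any event by at most $k/(Km)$. Multiplying the two bounds gives the claim.

For part 3, formula (3) only redistributes probability among $t=\ell,\dots,\ell+k-1$, and only for good $\sigma$. All these values of $t$ give the members of $A$ the same positions and the same order relative to $p$. They also all leave $p$ approved, since $\ell+k\le2m/3$. ∎

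We will choose the level as a function of the key. The next lemma shows that this does no harm.

**Lemma 3.12.** *Assume LWE. Let $p=p(m)\notin A$, and let $s\mapsto\ell(s)$ be any map from keys to admissible levels. For a uniform key $s$, a list of $n$ independent votes from $\nu_{p,s,\ell(s)}$ is indistinguishable from a random election.*

**Proof.** For each admissible $\ell$, we describe a simulator that turns a pair $(a,y)$ into a vote without using $s$.

1. Draw $\sigma\sim\mu'$.
2. If $\sigma$ is good, keep its skeleton. In each block $i$, resample the orders within the pairs until $a_i(\sigma)=a_i$.
3. Draw $t\sim\kappa_y(\cdot\mid\sigma)$ and draw $L$.

Mallows rankings can be sampled efficiently (Fact A.3), and $\kappa$ is computed from $m$ inversion counts. By the proof of Lemma 3.10, each trial in step 2 succeeds with probability at least $1/(2q)$. Stopping after $qN$ trials per block thus causes negligible error, and the simulator is efficient.

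If $a$ is uniform, Lemma 3.10 shows that the resulting $\sigma$ has distribution $\mu'$, up to negligible error. Moreover, $a(\sigma)=a$ whenever $\sigma$ is good. Hence an LWE sample with secret $s$ yields a vote from $\nu_{p,s,\ell}$, up to negligible error. If $y$ is instead uniform and independent of $a$, the sine in (3) averages to zero. We then obtain a vote from $\mu$, again up to negligible error.

Suppose an efficient test has advantage at least $\gamma=m^{-O(1)}$ for infinitely many $m$. Let $\alpha_0$ be its acceptance probability on random elections, and let $\alpha(s,\ell)$ be its acceptance probability on $n$ votes from $\nu_{p,s,\ell}$. Then
$$|\alpha(s,\ell(s))-\alpha_0|\ge\gamma/2$$
for at least a $\gamma/2$ fraction of the keys.

Given samples $(a,y)$, do the following for every admissible $\ell$. Simulate $\lceil N/\gamma^2\rceil$ elections from fresh samples and run the test on each. This estimates its acceptance probability within $\gamma/8$, except with negligible probability. Accept if some estimate differs from $\alpha_0$ by more than $\gamma/4$.

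This procedure accepts uniform samples with negligible probability. It accepts LWE samples with probability at least $\gamma/2$ minus a negligible quantity. Since $m$ is polynomial in $N$, this contradicts Assumption 2.2. ∎

### 3.4 Candidate Control

**Proof of Theorem 3.1.** *The planted elections.* In both scenarios, $A$ consists of spoilers, while $c_1$ and $p$ are not spoilers. Draw a uniform key $s$ and put $D=D(s)$ and $S=C-D$. Let $F_x(h)$ be the probability that a Mallows ranking has $x$ among the first $h$ members of $S$. Let $\ell=\ell(s)$ be the largest $h$ with
$$F_{c_1}(h)\le\frac12-\frac1m.$$
Lemma 3.5 with $L=m$ gives $F_{c_1}(h)\ge F_x(h)$ for all $x\in S$, and so $F_{c_1}(h)\ge h/|S|$. Lemma 3.4 shows that $F_{c_1}$ grows by at most $K/|S|$ per level. Consequently, $\ell$ is admissible and $F_{c_1}(\ell)\ge1/2-(1+2K)/m$.

A planted election consists of $n$ independent votes from $\nu_{p,s,\ell}$. It is indistinguishable from a random election by Lemma 3.12. It is also efficiently samplable. Indeed, in the insertion process of Fact A.3, the numbers of members of $S$ and of $D$ above $c_1$ form a Markov chain, so $F_{c_1}$ can be computed by dynamic programming.

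*Part 1.* In Scenario M, apply Lemma 3.6. Candidate $c_1$ wins every subelection that it enters, so every adding or partitioning action elects $c_1$. So does every deletion that spares $c_1$. For constructive deletion, $b\le r-2$ ensures that one of $c_1,\dots,c_{r-1}$ remains, and then $p$ does not win.

In Scenario I, every permitted action leaves a large set in the sense of Lemma 3.8. By symmetry, the candidate $c$ of that lemma is a spoiler with probability at most $b/m=o(1)$. If $c$ is not a spoiler, the lemma makes all six instances no-instances.

These arguments also show that the following event $\mathcal W$ has probability $1-o(1)$ in random elections: the elections with and without all the spoilers have the same unique winner $c$, and $c\neq p$. The event $\mathcal W$ can be tested efficiently. It therefore has probability $1-o(1)$ in planted elections too.

*Part 2.* We may assume $s\ne0$. Since $r\theta\le2\theta_0$, Lemma 3.5 gives
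$$F_p(\ell)\ge\frac12-\frac{1+2K+4\theta_0}m.$$
Recall that $q\to\infty$ and $k=o(m)$. Lemma 3.11 now yields
$$F'_p\ge\frac12+\frac1m,\qquad F'_x\le\frac12-\frac1{2m}\quad\text{for all }x\in S-\{p\}.$$
The first $\ell$ members of $S$ are always approved. By Hoeffding's inequality, with probability $1-o(1)$ candidate $p$ is the only one with a majority on level $\ell$ of $(S,V)$. Nobody else can then have a majority on an earlier level, so $p$ is the unique winner of $(S,V)$.

Moreover, with probability $1-o(1)$, candidate $p$ is the unique winner of $(\{p\}\cup T,V)$ for all $T\subseteq A$ in Scenario M. This follows from Lemmas 3.11(3) and 3.6, because $p$ has a smaller index than every member of $A$.

Suppose these events and $\mathcal W$ occur. The original winner $c$ is not a spoiler, so $c\in S-\{p\}$. The chair acts as follows.

- For deleting candidates, delete $D$. This is permitted because $|D|\le b$ and $c,p\notin D$.
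- For adding candidates, add all spoilers outside $D$.
- For the partition types in Scenario M, take $C_1=S$ and $C_2=D$. Under both tie-handling rules, with or without run-off, the final round consists of $p$ and a subset of $A$.

Each action makes $p$ the unique winner, and so achieves both the constructive and the destructive goal.

*Part 3.* By part 2, an efficient errorless algorithm says "no" with probability $o(1)$ on planted elections. The instance is computed efficiently from the election, so the same holds on random elections. By part 1, it also says "yes" with probability $o(1)$ there.

*Part 4.* Whether a proposed action succeeds can be checked efficiently. By part 1, a chair succeeds with probability $o(1)$ on random elections. Indistinguishability gives the same bound for an efficient chair on planted elections. ∎

**Proof of Theorem 3.2.** For each $x\in C-A$, draw an independent uniform key $s_x$. Put $D_x=D(s_x)$ and $\ell_x=\lceil|C-D_x|/2\rceil$, which is admissible. Each voter independently chooses a uniform $x\in C-A$ and votes according to $\nu_{x,s_x,\ell_x}$.

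For part 1, replace the $m-k$ components of this mixture by $\mu$, one at a time. A test with non-negligible advantage would, for infinitely many $m$, distinguish two consecutive hybrids with inverse-polynomial advantage. All the other components can be sampled efficiently, so this would contradict Lemma 3.12. Part 3 follows from part 1 and Lemma 3.8, since success can be checked efficiently.

We turn to part 2. Except with negligible probability, for all distinct $x,x'\in C-A$ there are at least two indices $i$ with $(s_{x'})_i=1$ and $(s_x)_i=0$. Fix such keys, a candidate $x\in C-A$, and a candidate $z\in C-D_x$.

We claim that, for $x'\ne x$, the position of $z$ within $C-D_x$ has the same distribution under component $x'$ as under $\mu$, up to negligible error. Choose an index $i$ as above such that $z$ is not in block $i$. In component $x'$, condition on a good skeleton, the noise, and the orders within all pairs outside block $i$. No member of block $i$ is in $D_x$. So, for each $t$, the position of $z$ within $C-D_x$ does not depend on the orders within that block. On the other hand, those orders make $y$ almost uniform, by Lemma 3.10. Every sine term in (3) thus has negligible conditional mean, which proves the claim.

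Only component $x$ therefore has a non-negligible effect on the expected scores in $C-D_x$. Under $\mu$, all candidates have equal expected scores. By Lemma 3.11, the expected level $\ell_x$ score of $x$ exceeds that of every other candidate by at least
$$\frac n{m-k}\Bigl(\frac q{13Km}-\frac{2k}{m^2}\Bigr)-n\,m^{-\omega(1)}\ \ge\ \frac n{m^2}.$$
Component $x$ changes any probability by at most $k/m$, and it has weight $1/(m-k)$. So every expected score on level $\ell_x-1$ is at most $n(1/2-1/(3m))$.

By Hoeffding's inequality and a union bound, the following holds with probability $1-o(1)$ for all $x$ simultaneously. In $(C-D_x,V)$, nobody has a majority before level $\ell_x$, and $x$ is the strict leader on that level. The average score on that level is at least $n/2$, so $x$ has a majority and is the unique winner. ∎

### 3.5 Plurality Voting

In plurality voting, a few deletions affect the scores mainly through short initial segments of the votes. All such segments can be inspected.

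**Proof of Theorem 3.3.** Write $(m)_j=m(m-1)\cdots(m-j+1)$, and let $d$ be least with $(m)_d\ge n$. Then $d$ is bounded and $m^d\le2nm$. For a sequence $w$ of $j\le d$ distinct candidates, let $n_w$ count the votes that begin with $w$. The algorithm first checks that all these polynomially many sequences satisfy
$$\Bigl|n_w-\frac n{(m)_j}\Bigr|\le\Bigl(1+\sqrt{n/(m)_j}\Bigr)\ln^2m. \tag{4}$$
By Bernstein's inequality, a random election passes with probability $1-o(1)$.

Suppose (4) holds, and delete any set $D$ with $|D|\le b$. The score of a remaining candidate $x$ increases by
$$\sum_{j=1}^{d-1}\ \sum_w n_{(w,x)}+R_x.$$
Here $w$ ranges over the sequences of $j$ distinct members of $D$. The term $R_x$ counts the votes that pass to $x$ and whose first $d$ entries all lie in $D$. By (4), $0\le R_x\le b^d(1+2\ln^2m)$.

The main terms $n/(m)_{j+1}$ do not depend on $x$. So the difference between two scores changes by at most
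$$O(\ln^2m)\Bigl(b^d+\sqrt{n/m}\,\sum_{j=1}^{d-1}(b/\sqrt m)^j\Bigr).$$
We have $b/\sqrt m\le m^{-1/6}$. Since $n\ge m^9$, we also have $b^d\le(2nm)^{1/3}\le2m^{-2/3}\sqrt{n/m}$. For large $m$, the change is therefore less than $g=m^{-1/7}\sqrt{n/m}$.

The algorithm checks that $m$ is large, that $n$ is in the assumed range, and that the deletion budget or number of spoilers $b$ is at most $m^{1/3}$. Every permitted action then omits at most $b$ candidates from $C$. The algorithm answers "no" if (4) holds and, in $(C,V)$,

- in the destructive case, the distinguished candidate leads all others by at least $g$, or
- in the constructive case, more than $b$ candidates lead the distinguished candidate by at least $g$.

Otherwise it outputs "?". By the estimate above, it never errs.

Lemma 3.7 with $h=1$ and $\eta=1/7$ supplies the required leads with probability $1-o(1)$. The overall leader is a spoiler with probability $o(1)$, and otherwise it is the distinguished candidate of the destructive problems. So the algorithm answers "no" with probability $1-o(1)$. ∎

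## 4 Conclusions and Open Questions

Assuming LWE, each of the 14 candidate resistances of fallback and Bucklin voting has an errorless average-case counterpart in Mallows elections with many voters and long ballots. Six of them already have one under impartial culture, at budgets for which the same problems are easy in plurality voting.

Erdélyi, Piras, and Rothe [EPR10] close by asking the reader to weigh the immunities of approval voting against the resistances of fallback voting. Theorem 3.2 bears on that comparison. In approval voting, everyone knows that deleting losers cannot unseat a unique winner. In fallback voting, an election can pass every efficient test for impartial culture and defeat every efficient outsider, while the holder of the keys can choose almost any winner.

Our results are asymptotic, and we have not optimized the bound $n\ge m^9$. Some condition on the ballot length is necessary: if no candidate is approved by a majority, fallback voting coincides with approval voting on every set of candidates. We do not cover the model of [RS12], in which $L$ is uniform on $\{0,\dots,m\}$.

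Three questions remain open.

1. Is constructive control by deleting candidates hard on average for constant $\theta>0$?
2. Do the results hold when the number of voters is linear in $m$?
3. Is there a budget for which candidate control of a true impartial-culture Bucklin election is usually possible but usually hard to find?

## Appendix A: Known Results Used in Section 3

**Theorem A.1** ([Ben03]). *Let $\xi_1,\dots,\xi_n$ be independent, identically distributed vectors in $\mathbb R^d$ with mean zero and identity covariance, and let $G$ be standard normal in $\mathbb R^d$. For every convex set $U$,*
$$\Bigl|\Pr\Bigl[n^{-1/2}\sum_i\xi_i\in U\Bigr]-\Pr[G\in U]\Bigr|=O\bigl(d^{1/4}\,\mathbb E\|\xi_1\|^3/\sqrt n\bigr),$$
*with an absolute implied constant.*

**Theorem A.2** (Hoeffding; Bernstein). *Let $Y$ be a sum of $n$ independent mean-zero variables, each of absolute value at most $M$. For $\lambda>0$,*
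$$\Pr[|Y|\ge\lambda]\le2\exp\Bigl(-\frac{\lambda^2}{2nM^2}\Bigr)\qquad\text{and}\qquad\Pr[|Y|\ge\lambda]\le2\exp\Bigl(-\frac{\lambda^2}{2\operatorname{Var}Y+2M\lambda/3}\Bigr).$$

**Fact A.3** ([DPR04]). *A Mallows ranking is obtained by inserting $c_1,\dots,c_m$ in turn. Independently of earlier choices, $c_i$ is placed above exactly $j$ of the earlier candidates with probability proportional to $\varphi^j$, for $0\le j<i$.*
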